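# HOW MANY NEURONS DOES A LIBRARY OF OPTIONS NEED? SHARP RATES FOR THE LEVIN LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural decomposition turns a ReLU network with $d$ neurons into $3^d$ sub-functions and selects options among them by minimizing the Levin loss. We ask how small this loss can be made when both the network and the selection are optimal. For trajectories from a finite-state demonstrator, the growth rate of the expected loss is at least the Rényi entropy rate of order $1/2$. We determine the least excess over this floor for all but countably many demonstrators. With $d$ neurons it is $\frac{H}{2\log 3}\frac{\log d}{d}+O(1/d)$, where $H$ is an explicit entropy rate. With $K$ feedforward options it is $\frac H2\frac{\log\log K}{\log K}+O(1/\log K)$. Memory removes the factor $\log\log K$, but no library of $K$ deterministic options does better than order $1/\log K$. The last bound also shows that the redundancy of Tunstall codes has optimal order among all dictionaries, including those that allow several parses and are parsed optimally.

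## 1 INTRODUCTION

An agent that reuses skills has to decide how many to keep. More skills shorten its solutions, but they make each decision harder to guess. Alikhasi & Lelis (2024) measure this trade-off with the Levin loss (Orseau et al., 2018). Their method, Dec-Options, builds options `repeat(t):u`, where $u$ is a sub-function of a network. DIDEC (Anonymous, n.d.) identifies the sub-functions with three-state masks on the neurons and searches for masks by gradient descent. This makes much larger networks available for decomposition.

Both works treat option discovery as a search problem, which leaves open what a perfect search would find. In this paper, we compute the least Levin loss available from a network of a given size, and from a library of a given size.

To bring the growth rate of the loss within $\varepsilon$ of its floor, it is necessary and sufficient to have

$$(1+o(1))\,\frac{H}{2\log 3}\,\frac1\varepsilon\log\frac1\varepsilon$$

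neurons. The library then needs $(1/\varepsilon)^{(H/2+o(1))/\varepsilon}$ options. With recurrent options the required number is $e^{\Theta(1/\varepsilon)}$. The $\log 3$ means that all three mask states can be used at full capacity, even though a masked neuron has only two possible outputs on any one observation.

We also locate the source of these large numbers. The dynamic program used by Dec-Options and DIDEC credits a trajectory with only its shortest parse. If every parse is credited, $O(1/\varepsilon)$ options suffice.

## 2 PROBLEM FORMULATION

The environment has finite sets $S$ and $A$ of states and actions, and deterministic dynamics $p:S\times A\to S$. A *demonstrator* $\pi(a\mid s)$ models the distribution of solutions across tasks. An *edge* is a pair $(s,a)$ with $\pi(a\mid s)>0$. We assume that the edges form a strongly connected graph on $S$ and that some state has at least two outgoing edges. A *path* $x$ is a sequence of consecutive edges, with length $|x|$ and probability $\pi(x)$. A *cycle* is a nonempty closed path. We write $X_T$ for the first $T$ edges of a trajectory.

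The observation at time $t$ is $o_t=(s_t,\xi_t)$. The *distractors* $\xi_t$ are independent infinite strings of fair bits, independent of the demonstrator. They represent features that do not affect the solution. A network reads a one-hot encoding of the state and finitely many distractor bits. Our lower bounds also hold without distractors and under partial observability, because an option may ignore any part of its input.

An *option* is a deterministic measurable rule that maps the observations since its call to an action or to termination. It takes at least one action. This covers recurrent options whose hidden state is reset at each call. A *feedforward option* `repeat(t):u` plays $u(o)$ for $t\ge1$ steps, where $u$ is any measurable map from observations to actions.

A *mask* makes each hidden ReLU neuron inactive (output $0$), active (output equal to its pre-activation), or unmasked. The resulting *sub-function* plays the action with the largest output, with a fixed rule for ties.

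A finite library $\Omega$ gives the agent $N=|A|+|\Omega|$ choices. A *call* executes one primitive action or one option. Let $M$ be the least number of calls that reproduces $X_T$, given the distractors. The Levin loss computed by DIDEC's Algorithm 2 is

$$\mathcal L=T\,N^{M}. \tag{1}$$

DIDEC minimizes the sum of (1) over training trajectories, so we study its expectation for a fixed library.

Logarithms are natural. The symbols $C$ and $\kappa$ denote positive constants that may change between occurrences. These constants, and those hidden in $O(\cdot)$, depend only on the environment and the demonstrator.

## 3 THE BEST POSSIBLE EXPLORER

Let $\rho$ and $v$ be the Perron eigenvalue and a positive right eigenvector of the matrix $B(s,s')=\sum_{a:\,p(s,a)=s'}\sqrt{\pi(a\mid s)}$. Define the policy

$$q(a\mid s)=\frac{\sqrt{\pi(a\mid s)}\;v(p(s,a))}{\rho\,v(s)} .$$

For a path $x$ from $s$ to $s'$,

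$$\pi(x)=\rho^{2|x|}\,q(x)^2\,v(s)^2/v(s')^2 . \tag{2}$$

Fix the initial state and the distractors. Suppose an explorer produces each path $x$ of length $T$ with probability $\mu(x)$. By (2), $\mathbb E_\pi[1/\mu(X_T)]$ is within a constant factor of $\rho^{2T}\sum_x q(x)^2/\mu(x)$. By Cauchy–Schwarz this sum is at least one, with equality for $\mu=q$.

The uniform policy over $N$ choices produces $X_T$ with probability at least $N^{-M}$. Hence $2\log\rho$ is a floor for the growth rate of $\mathbb E_\pi\mathcal L$. This floor is the Rényi entropy rate of order $1/2$, familiar from the theory of guessing (Arikan, 1996; Salamatian et al., 2019).

We call $c(x)=-\log q(x)$ the *cost* of $x$. We write $H>0$ for the long-run cost per step under $q$, which is the Shannon entropy rate of $q$. The *excess* of a library is

$$\Delta(\Omega)=\limsup_{T\to\infty}\frac1T\log\mathbb E_\pi\mathcal L-2\log\rho=\limsup_{T\to\infty}\frac1T\log\mathbb E_q\big[N^Me^{-c(X_T)}\big], \tag{3}$$

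where the second equality follows from (2).

**Definition 1.** *The demonstrator is* generic *if there is no $\lambda>0$ such that every cycle has cost in $\lambda\mathbb Z$.*

In each environment, all but countably many demonstrators are generic (Appendix A).

## 4 THE LEAST LEVIN LOSS

### 4.1 MOTIVATING EXAMPLE

Consider the ComboGrid combos $(0,0,1)$, $(1,1,0)$ and $(2,2,1)$, with a state that records the progress through the current combo. If the demonstrator chooses combos uniformly, the floor is $(\log3)/3$. The library of all $K=3^j$ sequences of $j$ combos has

$$\Delta(\Omega)\le\frac{\log(3^j+3)}{3j}-\frac{\log 3}{3}=O\Big(\frac1{K\log K}\Big).$$

Here a small library comes close to the floor. However, every cycle costs a multiple of $\log3$, so this demonstrator is not generic. The next results show that almost every perturbation of the combo probabilities destroys the fast rate.

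### 4.2 RESULTS

Let $\Delta_{\rm all}(K)$ be the infimum of $\Delta(\Omega)$ over libraries with at most $K$ options. Let $\Delta_{\rm ff}(K)$ be the same infimum over feedforward libraries. Let $\Delta_{\rm net}(d)$ be the infimum over all ReLU networks with at most $d$ hidden neurons and all feedforward libraries built from that network's sub-functions. In the last case we limit neither the library size nor the durations.

**Theorem 1.** *For a generic demonstrator, every library satisfies $\Delta(\Omega)\ge\kappa/\log N$. Moreover, $\Delta_{\rm all}(K)=\Theta(1/\log K)$, and fixed action sequences attain this order.*

**Theorem 2.** *For a generic demonstrator, as $K\to\infty$,*

$$\Delta_{\rm ff}(K)=\frac H2\,\frac{\log\log K}{\log K}+O\Big(\frac1{\log K}\Big).$$

**Theorem 3.** *For a generic demonstrator, as $d\to\infty$,*

$$\Delta_{\rm net}(d)=\frac{H}{2\log3}\,\frac{\log d}{d}+O\Big(\frac1d\Big).$$

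The intuition is as follows. A call is charged $\log N$, so it is efficient only if it produces a path of cost close to $\log N$. A generic demonstrator has too few distinct paths of nearly equal cost for all calls to do this. The result is a constant loss per call. A feedforward option also cannot track the cost it has accumulated, so this cost spreads over a window of width $\sqrt{\log N}$. That loses $\frac12\log\log N$ per call, and there are about $H/\log N$ calls per step. Appendices B–E give the proofs.

Since Theorem 2 allows arbitrary maps $u$, its lower bound also covers input masks and fine-tuned weights.

### 4.3 CREDITING EVERY PARSE

**Proposition 1.** *Replace $N^{-M}$ in (1) by the probability that the uniform policy produces $X_T$. Then, for every demonstrator, some library of $K$ one-step options has excess at most $|A|/K$.*

*Proof.* At each state $s$, let at least $\lfloor Kq(a\mid s)\rfloor$ options play $a$. Counting the primitive action, at least $Kq(a\mid s)$ choices play $a$. Thus each path $x$ has probability at least $(K/N)^{|x|}q(x)$. By (2), the excess is at most $\log(N/K)\le|A|/K$. □

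Minimizing (1) never selects these options, because they increase $N$ and leave $M$ unchanged.

## 5 MASKS AS HASH KEYS

This section builds the network and the library that attain Theorems 2 and 3. The network hashes its own mask, using the distractors as the seed, and converts the hash to an action.

### 5.1 THE NETWORK

Let $n$ be large, let $P\in[n,2n)$ be a power of two, and let $Q=P^2$. From disjoint distractor bits, form fair bits $\sigma_1,\dots,\sigma_n$ and uniform integers $z_{i,g}\in\{0,\dots,P-1\}$, for $0\le i\le n$ and $1\le g\le16$. The first hidden layer has $n$ *key neurons* with pre-activations

$$z_i=\sum_{g=1}^{16}Q^{g-1}z_{i,g}-Q^{16}\sigma_i,\qquad 1\le i\le n.$$

We have $z_i<0$ exactly when $\sigma_i=1$. Under a mask $m$, key neuron $i$ therefore outputs $\beta_iz_i$. Here $\beta_i$ is $0$, $1$ or $1-\sigma_i$ according as the neuron is inactive, active or unmasked. The first layer also has sixteen *selector neurons* with pre-activation $1$. Making all but one of them inactive selects an index $g$.

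For each state $s$, divide $\{0,\dots,P-1\}$ into intervals, one per outgoing edge, of sizes $P\tilde q(a\mid s)$ with $|\tilde q-q|\le1/P$. The rest of the network plays the action whose interval contains

$$h_g(m)=\Big(z_{0,g}+\sum_{i=1}^n\beta_iz_{i,g}\Big)\bmod P. \tag{4}$$

This takes few neurons. The nonnegative integer $Z=nQ^{16}+\sum_i\beta_iz_i$ has $O(\log n)$ bits. Its $g$-th lowest digit in base $Q$ is $\sum_i\beta_iz_{i,g}$, since these sums are smaller than $Q$. We extract the bits of $Z$ from the highest to the lowest using the identity

$$\mathbf 1\{Z\ge j\}=\mathrm{ReLU}(Z-j+1)-\mathrm{ReLU}(Z-j),$$

valid for integers. A Boolean circuit with $O(\log n)$ gates then selects the digit, adds $z_{0,g}$ and finds the interval. Including the neurons that copy values between layers, this uses $O(\log n)$ layers of width $O(\log n)$.

The network thus has $n+O(\log^2n)$ hidden neurons. We write $u_{m,g}$ for the sub-function with key mask $m$ and selector $g$. Only first-layer neurons are masked, so $u_{m,g}$ is also a sub-tree in the sense of Dec-Options.

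### 5.2 THE LIBRARY

Let $D=\lceil\sqrt n\,\rceil$. The greedy Gilbert–Varshamov construction gives a set $\mathcal C$ of key masks, any two of which differ in at least $D$ neurons, with

$$3^n(2n+1)^{-D}\le U:=|\mathcal C|\le3^n .$$

Set

$$t_0=\frac{\log U}{H},\qquad w_t=\frac{1}{\sqrt n}\,e^{-|t-t_0|/\sqrt n}.$$

Choose $t_{\max}=O(n)$ so that every path of that length costs at least $\log U$. This is possible by Lemma 1(a) in Appendix A. For $2\le t\le t_{\max}$, take any $\mathcal C_t\subseteq\mathcal C$ of size $\lceil Uw_t\rceil$. The library $\Omega_n$ contains `repeat(t):`$u_{m,g}$ for all such $t$, all $m\in\mathcal C_t$ and all $g$. Since $\sum_tw_t\le3$, we have $N\le50U$ for large $n$.

## 6 RELATED WORK

**Options** Dec-Options and DIDEC select options with the Levin loss, and the DIDEC paper proves that the selection problem is NP-hard. Neither studies the optimal value. The closest theoretical work is that of Li et al. (2024), who bound the benefit of deterministic skills through the incompressibility of solutions. They use different measures of difficulty and do not give rates of approach to the entropy.

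**Variable-to-Fixed Coding** A library of action sequences is a dictionary for a variable-to-fixed code. The upper bound in Theorem 1 is the classical construction of Tunstall (1967) and Khodak. Its $1/\log N$ redundancy is well understood (Savari & Gallager, 1997; Drmota et al., 2006). Tunstall's optimality theorem concerns prefix-free dictionaries, and dictionaries that allow several parses can do better (Savari, 1999; Yamamoto & Yokoo, 2001).

Our proof applies to any source $q$ on such a graph whose cycle costs satisfy Definition 1. For every $N$-word dictionary containing the single letters, it gives $M\log N\ge(H+\kappa/\log N)T$ with probability tending to one. The dictionary may depend on the source state, though not on a separate state kept by the parser. We know of no earlier converse of this order that permits arbitrary parsing.

Terms of order $\log\log N/\log N$ also arise in universal coding, where they pay for an unknown source (Iri & Kosut, 2017). In Theorem 2 the source is known, and the term pays for the lack of memory.

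**Hashing** Equation (4) is a standard pairwise independent hash, in the style of Carter & Wegman (1979). The additional difficulty here is that a mask is visible only through the $n$ bits $\beta_i$, so distinct keys must collide on every observation.

## 7 CONCLUSIONS

We determined the least Levin loss available from a network or a library of a given size. For feedforward options the leading constant of the excess is exact, and memory improves the excess by a factor of order $\log\log K$. The results are asymptotic and assume finite deterministic dynamics. The optimal network is built by hand, has depth $O(\log d)$ and uses distractor bits. Trained networks obey the same lower bound, but we do not claim that they attain it. The constant in Theorem 1 and the optimal rate with one hidden layer remain open.

## REFERENCES

M. Alikhasi and L. Lelis. Unveiling options with neural network decomposition. In *ICLR*, 2024.

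Anonymous. Option discovery via differentiable neural decomposition. Manuscript under review, n.d.

E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 1996.

J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 1979.

M. Drmota, Y. Reznik, S. A. Savari, and W. Szpankowski. Precise asymptotic analysis of the Tunstall code. In *ISIT*, 2006.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 1971.

N. Iri and O. Kosut. Fundamental limits of universal variable-to-fixed length coding of parametric sources. arXiv:1706.07582, 2017.

Z. Li, G. Poesia, and A. Solar-Lezama. When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. In *ICML*, 2024.

L. Orseau, L. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. In *NeurIPS*, 2018.

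B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 1961.

S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard. Why botnets work: Distributed brute-force attacks need no synchronization. *IEEE Transactions on Information Forensics and Security*, 2019.

S. A. Savari. Variable-to-fixed length codes and plurally parsable dictionaries. In *Data Compression Conference*, 1999.

S. A. Savari and R. G. Gallager. Generalized Tunstall codes for sources with memory. *IEEE Transactions on Information Theory*, 1997.

B. P. Tunstall. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.

H. Yamamoto and H. Yokoo. Average-sense optimality and competitive optimality for almost instantaneous VF codes. *IEEE Transactions on Information Theory*, 2001.

## A COSTS OF PATHS

In the appendices, trajectories are drawn from $q$ and are continued indefinitely when convenient.

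**Lemma 1.**

*(a) Each edge costs at most a constant $c_{\max}$, and any $|S|$ consecutive edges cost at least a constant $c_{\min}>0$. There is a constant $b$ such that any path has at most $b$ prefixes with cost in a given unit interval. At most $be^{j+1}$ paths from a given state have cost in $[j,j+1)$.*

*(b) The process $c(X_t)-Ht$ differs by a bounded amount from a martingale with bounded increments. In particular, $c(X_t)/t\to H$ almost surely.*

*(c) For a generic demonstrator there is a constant $C$ such that, for each $\delta\in(0,1]$ and all $z$ above some threshold $z_\delta$, at most $C\delta e^z$ paths from a given state have cost in $[z,z+\delta]$.*

*(d) At most countably many demonstrators are not generic.*

*Proof.* (a) Any $|S|$ consecutive edges contain a cycle. A cycle of cost zero has no other edge leaving its states, which contradicts our assumptions on the graph. This gives $c_{\min}$, and hence $b$. The sum of $q(x)$ over paths with cost in $[j,j+1)$ is the expected number of such prefixes of a trajectory, so it is at most $b$. Each term exceeds $e^{-j-1}$.

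(b) By irreducibility, the Poisson equation

$$f(s)=\sum_aq(a\mid s)\big[c(s,a)-H+f(p(s,a))\big]$$

has a solution. Then $c(X_t)-Ht+f(s_t)$ is a martingale.

(c) Fix a state $s'$. Any cycle can be inserted into a suitable cycle through $s'$. Thus genericity implies that the costs of cycles through $s'$ lie in no lattice $\lambda\mathbb Z$. The accumulated costs at successive visits to $s'$ therefore form a delayed renewal process with non-arithmetic increments of finite mean $\mu_{s'}>0$. Blackwell's theorem (Feller, 1971, Chapter XI) says that the expected number of renewals in $[z,z+\delta]$ tends to $\delta/\mu_{s'}$ as $z\to\infty$. Sum over $s'$ and use $q(x)\ge e^{-z-1}$.

(d) Fix one of the finitely many edge sets. Suppose $c(\gamma)=\lambda k(\gamma)$ for all cycles $\gamma$, with integers $k(\gamma)>0$. The function $k$ is determined by its values on the finitely many simple cycles, so there are countably many choices for it.

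The first-return cycles at a state have total $q$-probability one. This determines $\lambda$, and hence $q(\gamma)$ for every cycle. By (2), $\pi(\gamma)=\rho^{2|\gamma|}q(\gamma)^2$, and the same normalization for $\pi$ determines $\rho$. Finally, $\pi(a\mid s)$ is the total $\pi$-probability of the first-return cycles at $s$ that begin with $a$. So $k$ determines $\pi$. □

## B DISPERSED COSTS FORCE AN EXCESS

All our lower bounds use the following lemma. It counts distinct paths, so a path with several parses is counted once.

**Lemma 2.** *There is a constant $C_0>0$ with the following property. Let $k\ge1$ and $\theta\in(0,1]$. Let $\nu_j(o)$ be the expected number, over future distractors, of distinct paths with cost in $[j,j+1)$ that exactly $k$ calls can generate from observation $o$. If $\nu_j(o)\le\theta N^k$ for all $o$ and all integers $j\le\log(N^k/\theta)$, then*

$$\Delta(\Omega)\ge H\,\frac{\log(1/\theta)-C_0}{k\log N}.$$

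*Proof.* We have $\sum_j\nu_j(o)\le N^k$. Sum over the distinct paths $x$ that $k$ calls generate from $o$, treating $j>\log(N^k/\theta)$ separately. Lemma 1(a) gives

$$\mathbb E\sum_xe^{-c(x)/2}\le\sum_{j\in\mathbb Z}\min\{be^{j+1},\theta N^k\}\,e^{-j/2}+N^k\sqrt{\theta/N^k}\le\sqrt{e^{C_0}\theta N^k}.$$

The last step sums two geometric series and defines $C_0$. Write the right side as $e^{k\Lambda/2}$.

Whether a path $x$ is generated depends only on $\xi_0,\dots,\xi_{|x|}$, and the bound is uniform in $o$. By induction, the corresponding sum for $mk$ calls has expectation at most $e^{mk\Lambda/2}$. A trajectory begins with $x$ with probability $e^{-c(x)}$, independently of the distractors. Hence

$$\Pr[\text{some prefix of cost at least }z\text{ is generated by }mk\text{ calls}]\le e^{(mk\Lambda-z)/2}.$$

If $M\le mk$, padding with primitive actions gives such a prefix with cost at least $c(X_T)$.

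Fix $\Lambda'>\max\{\Lambda,0\}$. Take $m=\lceil HT/(k\Lambda')\rceil$ and $z=(H-\varepsilon)T$, with $\varepsilon>0$ small enough that $H\Lambda/\Lambda'<H-\varepsilon$. By Lemma 1(b), $M\ge HT/\Lambda'$ with probability tending to one. Since $M\le T$, it follows that $\Lambda\ge H>0$. Letting $\Lambda'\downarrow\Lambda$ in (3) gives

$$\Delta(\Omega)\ge H\Big(\frac{\log N}{\Lambda}-1\Big)\ge H\Big(1-\frac{\Lambda}{\log N}\Big)=H\,\frac{\log(1/\theta)-C_0}{k\log N}.\qquad\square$$

## C PROOF OF THEOREM 1

**Upper bound.** Let $z=\log(K/|S|)-c_{\max}$. From each state, take the paths whose cost first reaches $z$ at their last edge. They are prefix-free and each has $q$-probability at least $|S|/K$. Over all states there are therefore at most $K$ of them, and we use their action sequences as options.

Then $M\le c(X_T)/z+O(z)$. Since $c(X_T)\le c_{\max}T$, Equation (3) gives

$$\Delta(\Omega)\le c_{\max}\Big(\frac{\log(K+|A|)}{z}-1\Big)=O\Big(\frac1{\log K}\Big).$$

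**Lower bound.** We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). For $\delta>0$, put $\mathcal Q(y)=\sup_z\Pr[z\le y\le z+\delta]$. Independent random variables satisfy

$$\mathcal Q\Big(\sum_iy_i\Big)\le C\Big(\sum_i(1-\mathcal Q(y_i))\Big)^{-1/2},$$

with an absolute constant $C$.

Let $\theta=e^{-C_0-1}$. We choose constants $R,\eta,\delta,r,k$ in this order, independently of the library, and apply Lemma 2 to $rk$ calls.

A *round* is a sequence of $r$ calls. Order the $W=N^r\ge2^r$ possible rounds, and execute $k$ independent uniformly random rounds. Kill the process if a round does not generate a path. Also kill it if an earlier round in the order would have generated the same path from the same point. Given the distractors, each path that one round can generate is then obtained with probability exactly $1/W$.

For the path $x_i$ of round $i$, put $y_i=c(x_i)-\log W$. The hypothesis of Lemma 2 follows if

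$$\Pr\Big[\text{survival and }\sum_{i=1}^ky_i\in I\Big]\le\theta \tag{5}$$

for every initial observation and every unit interval $I\subset(-\infty,C_0+2]$.

Let $f(o,x,\xi')\le1/W$ be the probability that a round started at $o$ survives with path $x$, given that the distractor $|x|$ steps later is $\xi'$. For $o'=(s',\xi')$, let $F(o,o')$ be the sum of $f(o,x,\xi')$ over paths ending in $s'$ with cost at most $\log W+R$. A surviving round from $o$ to $o'$ is *good* if $y\le R$ and $F(o,o')\ge\eta$. Otherwise it is *bad*.

*Many bad rounds.* By Lemma 1(a), from any observation,

$$\mathbb E[e^{-y/2};\text{survival}]\le1+\sum_{j\le\log W}\frac{be^{j+1}}{W}\,e^{-(j-\log W)/2}\le C_1$$

for a constant $C_1\ge1$. Consequently $\mathbb E[e^{-y/4};\text{survival}]\le C_1$ as well. Integrating $F$ over $o'$ shows that a round is bad with $y\le R$ with probability at most $\eta|S|$. Cauchy–Schwarz gives

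$$\mathbb E[e^{-y/4};\text{bad}]\le e^{-R/4}+\sqrt{C_1\eta|S|}\le(4C_1)^{-2},$$

once $R$ is large and $\eta$ is small.

Apply Markov's inequality to $e^{-\sum_i y_i/4}$ and sum over the possible sets of bad rounds. The part of (5) with at least $k/2$ bad rounds is at most

$$e^{(C_0+2)/4}\,2^k(4C_1)^{-k}C_1^k=e^{(C_0+2)/4}\,2^{-k}.$$

*Many good rounds.* Condition on survival, on the observations at the round boundaries, and on which rounds are good. The joint density is a product of factors $f$, so the paths $x_i$ are conditionally independent. In a good round, each possible path has conditional probability at most $1/(\eta W)$ and cost at most $\log W+R$.

By Lemma 1(a) and (c), the number of these paths in any cost interval of length $\delta$ is at most $C\delta e^RW+C(\delta)$. The second term accounts for intervals starting below $z_\delta$. Choose $\delta$ small and then $r$ large, so that this number is at most $\eta W/2$.

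Every good round now has $\mathcal Q(y_i)\le1/2$. If at least $k/2$ rounds are good, the Kolmogorov–Rogozin inequality bounds the conditional probability of $\sum_iy_i\in I$ by $C/(\delta\sqrt k)$.

A large constant $k$ therefore gives (5), and Lemma 2 yields $\Delta(\Omega)\ge H/(rk\log N)$. □

## D LOWER BOUNDS FOR FEEDFORWARD OPTIONS

**Lower bound in Theorem 2.** Fix a state. If all cycles through it had the same cost per edge, their costs would lie in a lattice. As in the proof of Lemma 1(c), genericity excludes this. By taking powers, we obtain cycles $\gamma,\gamma'$ at this state with a common length $m$ and different costs.

For $r\in\{1,\dots,m\}$, the *$r$-blocks* of a path are its complete groups of edges numbered $r+im+1,\dots,r+(i+1)m$, for $i\ge0$. No block contains the first edge. A path of length $t$ is *$r$-typical* if at least $\alpha t$ of its $r$-blocks equal $\gamma$ and at least $\alpha t$ equal $\gamma'$. It is *typical* if it is $r$-typical for some $r$.

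Under $q$, each stretch of $|S|+2m$ edges contains the concatenation $\gamma\gamma'$ with probability bounded below, whatever the past. A Chernoff bound and the pigeonhole principle give a constant $\alpha>0$ such that

$$\Pr[X_t\text{ is not typical}]\le Ce^{-\kappa t}. \tag{6}$$

Now run `repeat(t):u` from a fixed observation. After its first step, it follows the stationary randomized policy $(s,a)\mapsto\Pr_\xi[u(s,\xi)=a]$. Fix $r$. Condition on which $r$-blocks belong to $\{\gamma,\gamma'\}$, say $\ell$ of them, and on all steps outside those blocks. The number of blocks equal to $\gamma$ is then binomial with $\ell$ trials.

For the run to be an $r$-typical path with cost in a given unit interval, this number must take one of at most $1+1/|c(\gamma)-c(\gamma')|$ values $z\in[\alpha t,\ell-\alpha t]$. Whatever the binomial parameter, Stirling's formula bounds the probability of each such value by

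$$\binom \ell z\Big(\frac z\ell\Big)^z\Big(1-\frac z\ell\Big)^{\ell-z}\le C\sqrt{\frac{\ell}{z(\ell-z)}}\le\frac C{\sqrt t}.$$

Summing over $r$, the option generates a typical path with cost in that interval with probability at most $C/\sqrt t$.

We apply Lemma 2 with $k=1$ and $N$ large. Put $t_1=\log N/(2\log|A|)$ and split $\nu_j(o)$ into three parts.

- Typical paths longer than $t_1$ contribute at most $C_2N/\sqrt{\log N}$, for a constant $C_2$. Set $\theta=2C_2/\sqrt{\log N}$.
- There are at most $2\sqrt N$ paths of length at most $t_1$.
- If $j\le\log(N/\theta)$, each remaining path has $q$-probability at least $\theta/(eN)$. By (6), there are at most $(eN/\theta)\sum_{t>t_1}Ce^{-\kappa t}=o(\theta N)$ of them.

Hence $\nu_j(o)\le\theta N$ in the required range, and

$$\Delta(\Omega)\ge H\,\frac{\frac12\log\log N-C}{\log N}.$$

Above a constant threshold on $N$, this bound holds and decreases with $N$. Below the threshold, Theorem 1 bounds the excess away from zero. The lower bound on $\Delta_{\rm ff}(K)$ follows. □

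**Lower bound in Theorem 3.** If $N\le d\,3^d$, apply the bound just proved with $K=d\,3^d$.

Suppose $N>d\,3^d$. Given the distractors, the paths generated by one sub-function with different durations are prefixes of one another. Lemma 1(a) therefore gives $\nu_j(o)\le b\,3^d+|A|$ for $k=1$. Lemma 2 with $\theta=(b\,3^d+|A|)/N$ yields

$$\Delta(\Omega)\ge H\Big(1-\frac{d\log3+C}{\log N}\Big)\ge H\,\frac{\log d-C}{d\log3+\log d},$$

which exceeds the claimed bound for large $d$. □

The same proof applies to the $2^d$ masks that only prune neurons, with $\log2$ in place of $\log3$. Thus the constant in Theorem 3 cannot be reached without the active state.

## E THE HASHED LIBRARY IS OPTIMAL

We analyze the library $\Omega_n$ of Section 5 for large $n$. For a path $x$, put

$$Y(x)=Uw_{|x|}\,q(x)\le3^n.$$

Uniformly for $1\le t\le t_{\max}$, we have $Uw_t\ge3^ne^{-O(\sqrt n\log n)}$.

**Lemma 3.** *Let $x$ be a path of length $t$, with $2\le t\le t_{\max}$. The probability, over the distractors, that no option of duration $t$ generates $x$ is at most $CY(x)^{-4}$.*

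*Proof.* We may assume $Y=Y(x)\ge1$. The sub-function $u_{m,g}$ generates $x$ exactly when, at each step, the hash (4) falls in the interval assigned to the corresponding edge of $x$.

Two masks *collide* at a step if they give the same vector $\beta$. At each neuron where the masks differ, their values $\beta_i$ differ with probability at least $1/2$, independently across neurons. Distinct masks in $\mathcal C$ thus collide with probability at most $2^{-D}$, independently across steps. Let $J=10D$. The probability that some pair collides at $J$ or more steps is at most

$$9^nt^J2^{-DJ}\le(9/1024)^ne^{O(\sqrt n\log n)}\le81^{-n}.$$

Fix the bits $\sigma_i$ at all $t$ steps so that there is no such pair. The sixteen values of $g$ now use independent randomness. Fix $g$, and let $G$ count the masks $m\in\mathcal C_t$ for which $u_{m,g}$ generates $x$. Each hash is uniform. Since $t=O(n)$ and $|\tilde q-q|\le1/n$,

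$$\mathbb EG=|\mathcal C_t|\,\tilde q(x)\ge\kappa Y.$$

At a step where two masks do not collide, their hashes are independent. Indeed, their difference has coefficient $\pm1$ on some $z_{i,g}$, and $z_{0,g}$ supplies an independent uniform shift. Pairs that never collide therefore contribute no covariance to $G$.

For any other pair of distinct masks, both generate $x$ with probability at most $\tilde q(x)^2C^J$. At each step a mask collides with at most $2^n$ masks, because at most two states of a neuron give the same $\beta_i$. Chebyshev's inequality gives

$$\Pr[G=0]\le\frac{\operatorname{Var}G}{(\mathbb EG)^2}\le\frac1{\mathbb EG}+\frac{t\,2^nC^J}{|\mathcal C_t|}\le\frac CY+0.7^n.$$

The total failure probability is at most $(C/Y+0.7^n)^{16}+81^{-n}$. This is $O(Y^{-4})$, because $1\le Y\le3^n$ and $0.7^{16}<1/81$. □

**Lemma 4.** $\displaystyle\Delta(\Omega_n)\le\frac{H}{2\log3}\frac{\log n}{n}+O\Big(\frac1n\Big)$.

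*Proof.* We first define a parse. From the current position, let $x_t$ be the next $t$ edges and put $Y_t=Y(x_t)$. Let $\tau$ be the first $t\ge1$ with $Y_t\le1$, so that $2\le\tau\le t_{\max}$. Let $\ell$ be the first $t\in[1,\tau)$ such that no option of duration $t+1$ generates $x_{t+1}$. If there is none, let $\ell=\tau$. One call generates $x_\ell$, a primitive action if $\ell=1$. Remove this segment and repeat.

*Probability of a parse.* Condition on the trajectory's edges, and fix candidate segment lengths $\ell_1,\dots,\ell_k$, each at most its own $\tau$. The parse produces these lengths only if every segment shorter than its $\tau$ fails to extend by one edge.

Each such failure depends on the distractors of its segment and of one further step. Failures of odd-numbered segments are therefore independent, and so are failures of even-numbered segments. The probability of all the failures is at most the geometric mean of the two resulting products. By Lemma 3 and $Y_{\ell+1}\ge e^{-c_{\max}-1}Y_\ell$, it is at most the product over the segments of

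$$\psi(x_\ell)=\begin{cases}CY_\ell^{-2},&\ell<\tau,\\ 1,&\ell=\tau.\end{cases}$$

*Weight of one segment.* For $0<\varepsilon\le n^{-1/2}$, put $\varphi(x_\ell)=Nq(x_\ell)e^{-\varepsilon\ell}\psi(x_\ell)$ if $\ell\le\tau$, and $\varphi(x_\ell)=0$ otherwise. This weight depends only on the path $x_\ell$. Since $N\le50U$,

$$Nq(x_\ell)e^{-\varepsilon\ell}\le50\sqrt n\,e^{-\varepsilon t_0}\,e^{2|\ell-t_0|/\sqrt n}\,Y_\ell .$$

We have $Y_\tau\le1<Y_{\tau-1}$. Lemma 1(a) and $|\log(w_{t+1}/w_t)|\le n^{-1/2}$ then give $Y_{\tau-j}\ge\kappa e^{\kappa j}$ for $1\le j<\tau$. Therefore

$$\begin{aligned}\sum_\ell\varphi(x_\ell)&\le C\sqrt n\,e^{-\varepsilon t_0}e^{2|\tau-t_0|/\sqrt n}\Big(1+\sum_{j=1}^{\tau-1}\frac{e^{2j/\sqrt n}}{Y_{\tau-j}}\Big)\\&\le C\sqrt n\,e^{-\varepsilon t_0}e^{2|\tau-t_0|/\sqrt n}.\end{aligned}$$

To bound the last factor, note that $|\log Y_\tau|\le c_{\max}+1$ and

$$\log Y_\tau=Ht_0-\tfrac12\log n-|\tau-t_0|/\sqrt n-c(x_\tau).$$

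Hence

$$(H-n^{-1/2})\,|\tau-t_0|\le\max_{t\le t_{\max}}|c(x_t)-Ht|+\tfrac12\log n+C.$$

By Lemma 1(b) and the maximal Azuma–Hoeffding inequality, the maximum exceeds $z\sqrt n$ with probability at most $Ce^{-\kappa z^2}$. Thus $\mathbb E\,e^{2|\tau-t_0|/\sqrt n}\le C$. From every state, for a constant $C_3$,

$$\mathbb E\sum_\ell\varphi(x_\ell)\le C_3\sqrt n\,e^{-\varepsilon t_0}.$$

Choose $\varepsilon=\log(C_3\sqrt n)/t_0$. This is below $n^{-1/2}$ for large $n$, and it makes the right side equal to one.

*The whole trajectory.* Let $T_k$ be the end of the $k$-th segment, with $T_0=0$, and put

$$V_k=N^k\exp\big(-c(X_{T_k})-\varepsilon T_k\big).$$

Summing over candidate lengths bounds $\mathbb EV_k$ by the expected sum of products of $k$ weights $\varphi$. By the Markov property, $\mathbb EV_k\le1$.

To parse $X_T$, use the segments completed by time $T$ and then fewer than $t_{\max}$ primitive actions. This gives

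$$\mathbb E\big[N^Me^{-c(X_T)}\big]\le N^{t_{\max}}e^{\varepsilon T}\sum_{k=0}^T\mathbb EV_k\le(T+1)N^{t_{\max}}e^{\varepsilon T}.$$

By (3), $\Delta(\Omega_n)\le\varepsilon=H(\frac12\log n+\log C_3)/\log U$. Finally, $\log U=n\log3-O(\sqrt n\log n)$, which proves the lemma. □

**Upper bounds in Theorems 2 and 3.** For Theorem 2, take $n=\lfloor\log_3(K/50)\rfloor$, so that $|\Omega_n|\le K$. For Theorem 3, take $n=d-\lceil C\log^2d\rceil$, so that the network has at most $d$ hidden neurons. In both cases Lemma 4 matches the lower bound of Appendix D up to the stated error term. □
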